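\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\def\C{\mathcal{C}}
\def\TV{\mathrm{TV}}
\def\W{\hat{W}_2}

\title{A sharp trade-off between accuracy and Lipschitz continuity for reconstructing categorical random fields in the generalized Wasserstein-2 distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic neural networks with continuous outputs can approximate random fields with categorical components in the generalized Wasserstein-2 distance of Xia and Shen. The accompanying generalization bound requires the model to be $L$-Lipschitz in that distance. We determine how much accuracy this requirement costs when the input has a density bounded above and below on a bounded convex domain. For every purely categorical target, the least squared error is comparable to an explicit $K$-functional of the label probabilities $p$, and ReLU networks attain this order. The error is $O(L^{-2})$ exactly when $p\in H^1$, and $o(L^{-2})$ only when $p$ is constant. If $p$ is bounded away from zero, then $L^2$ times the least error over all $L$-Lipschitz models converges to an explicit integral. Its integrand is the least total weight of a Laplacian on the label grid that dominates $\nabla p\,\nabla p^{\top}$. The lower bounds hold for all mixed targets, and the limit holds for those with positive, continuously differentiable densities on a common convex set. For one categorical component, the integrand is within a factor $\pi/2$ of the squared local Wasserstein-1 Lipschitz constant of $p$, and this factor is optimal.
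\end{abstract}

\section{Introduction}
In many uncertainty quantification problems, the outcome contains labels, such as a class or the state of a gene, whose probabilities depend on continuous features. A neural network produces real numbers, so the labels are usually coded as integers and recovered by rounding.

Xia and Shen \cite{XS} proposed a generalized Wasserstein-2 ($W_2$) distance for training stochastic neural networks (SNNs) on such data. They give two guarantees. SNNs approximate mixed random fields to any accuracy \cite[Theorem 2.1]{XS}. A local empirical loss approximates the population loss, with an error that grows linearly in a Lipschitz constant $L$ of the target and the model \cite[Theorem 2.2]{XS}. Bounds of the second kind also underlie \cite{XS24,XS26}. Other recent work gives estimation rates for Wasserstein-regular conditional laws \cite{BCJ,LGBG,PMK} and for thresholded generators of mixed responses \cite{HTZ}. These results concern sampling error. They leave open how accurate a model with a given $L$ can be.

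Two obstructions are known. Maas \cite{Maas} observed that there are no nonconstant $W_2$-Lipschitz curves of measures on a two-point space. This excludes exact representation but gives no rate. Tanielian et al.\ \cite{Tan} and Salmona et al.\ \cite{Sal} showed that a generator that is Lipschitz in its \emph{noise} must put mass between separated modes. Here the dependence on the noise is unrestricted, so their bounds do not apply: a label distribution that does not depend on the input is reproduced exactly with $L=0$.

In this work, the target is a random field
\begin{equation}
y_x=(y_1,\dots,y_{d_1},y_{d_1+1},\dots,y_{d})\in\R^{d_1}\times S,\qquad x\in D\subset\R^n,
\label{target}
\end{equation}
whose last $k=d-d_1\ge1$ components are categorical. The model $\hat y_x$ takes values in $\R^d$. When the label probabilities change with $x$, a Lipschitz model must carry mass across the gaps between labels. Moving the mass quickly increases $L$, and moving it slowly leaves more of it in the gaps. We find the optimal balance. To our knowledge, neither its order nor its constant was known, even for the ordinary $W_2$ distance.

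\subsection{Our contributions}
Under Assumption~\ref{ass} below, we obtain the following results.
\begin{enumerate}
\item We prove a lower bound on the error of every $L$-Lipschitz model of Eq.~\eqref{target}, for every $L$. It limits any quantitative version of \cite[Theorem 2.1]{XS}, regardless of the size of the network.
\item For every purely categorical target, we show that ReLU SNNs attain this bound up to a constant factor.
\item For categorical targets with probabilities bounded below, and for a class of regular mixed targets, we find the exact asymptotic constant as $L\to\infty$. It is given by a finite semidefinite program, and it depends on how the labels are coded.
\end{enumerate}

\subsection{Paper organization}
Section~\ref{main} states the results. Section~\ref{examples} applies them to classification problems, including two considered in \cite{XS}. Section~\ref{conclusion} lists open questions, and the appendices contain the proofs. Table~\ref{notation} collects the main symbols.

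\begin{table}[h]
\centering\footnotesize
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$f_x$, $\hat f_x$& Laws of the target and of the model at input $x$.\\
$S$, $E$& The grid of labels and its set of edges.\\
$p(x)$& The label marginal of $f_x$, a probability vector indexed by $S$.\\
$d_e\phi$& The difference $\phi_b-\phi_a$ along the edge $e=ab$, for $\phi\in\R^S$.\\
$A_L$, $A_L^{\rm SNN}$& Least squared error of $L$-Lipschitz models and of $L$-Lipschitz SNNs.\\
$\C(G)$, $\Gamma(p)$, $K_L(p)$& The quantities in Definition~\ref{energy}.\\
\bottomrule
\end{tabular}
\caption{Main notation.}
\label{notation}
\end{table}

\section{The least error of Lipschitz models in the generalized $W_2$ distance}
\label{main}
For a fixed $\lambda>0$, the cost introduced in \cite{XS} is
\begin{equation}
c(y,z)=\lambda\sum_{i\le d_1}(y_i-z_i)^2+\sum_{j>d_1}\min\{4(y_j-z_j)^2,1\}.
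\label{cost}
\end{equation}
The squared generalized distance $\W^2(f,g)$ is the least expected cost over all couplings of $f$ and $g$. Since $\sqrt c$ is a metric, so is $\W$. We write $W_*$ for the $W_2$ distance obtained by deleting the truncation at $1$ from Eq.~\eqref{cost}. Thus $\W\le W_*$, and $W_*=2W_2$ when $d_1=0$.

\begin{assumption}
\label{ass}
\begin{enumerate}
\item $D$ is bounded, open and convex. The input law $\nu$ has a density on $D$ that lies between two positive constants.
\item $S=\prod_{j=1}^k\{0,\dots,s_j-1\}$ with all $s_j\ge2$. Two labels are joined by an edge in $E$ if their Euclidean distance is $1$.
\item The map $x\mapsto f_x$ is measurable, and all laws have finite second moments.
\end{enumerate}
\end{assumption}

\begin{definition}
A model is \textbf{$L$-Lipschitz} if $\W(\hat f_x,\hat f_{x'})\le L|x-x'|$ for all $x,x'\in D$. Its least error is
\begin{equation}
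A_L=\inf_{\hat f\ L\text{-Lipschitz}}\int_D\W^2(f_x,\hat f_x)\,\nu(\d x).
\end{equation}
We write $A_L^{\rm SNN}$ when the infimum is further restricted to feedforward ReLU networks of any size with independent Gaussian weights. Variances equal to zero are allowed.
\end{definition}

This Lipschitz condition is item 4 of \cite[Assumption 2.1]{XS}. Item 3 imposes it on the target as well, which is very restrictive. It gives
\[
\TV(p(x),p(x'))\le\W^2(f_x,f_{x'})\le L^2|x-x'|^2,
\]
where $\TV$ is total variation, so $p$ has derivative zero and is constant on $D$. This is the observation of Maas mentioned above. We therefore do not impose item 3.

\begin{definition}
\label{energy}
Let $G$ be an $|S|\times n$ matrix whose columns sum to zero. We define
\begin{equation}
\C(G)=\min\Big\{\sum_{e\in E}m_e:\ m\in[0,\infty)^E,\ \ |G^\top\phi|^2\le\sum_{e\in E}m_e(d_e\phi)^2\ \text{ for all }\phi\in\R^S\Big\}.
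\label{sdp}
\end{equation}
Weights $m$ satisfying these constraints are called \textbf{feasible} for $G$. We set
\begin{equation}
\Gamma(p)=\int_D\C(\nabla p)\,\d\nu,\qquad
K_L(p)=\inf_q\Big\{\int_D\TV(p,q)\,\d\nu+\frac{\Gamma(q)}{L^2}\Big\}.
\end{equation}
Here $\Gamma(p)=\infty$ if $p\notin H^1(D)$, and $q$ ranges over $H^1$ maps from $D$ to probability vectors on $S$.
\end{definition}

The constraint in Eq.~\eqref{sdp} says that the graph Laplacian with weights $m$ dominates $GG^\top$. Programs of this form occur in the design of fast Markov chains \cite{SBXD}. The constraint is jointly convex in $(G,m)$, so $\C$ is convex. Moreover,
\begin{equation}
\tfrac12|G|^2\le\C(G)\le C|G|^2,
\label{coercive}
\end{equation}
where $|G|$ is the Frobenius norm. The first inequality follows by summing the constraint over the coordinate vectors $\phi$. The second follows by taking equal weights, since the grid is connected. Unless stated otherwise, $C$ depends only on $D$, $\nu$ and $S$.

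\subsection{A lower bound for every Lipschitz model}
\begin{theorem}
\label{lower}
Under Assumption~\ref{ass}, let $\hat f$ be $L$-Lipschitz. There is a Lipschitz map $q$ from $D$ to probability vectors on $S$ such that, for almost every $x$,
\begin{equation}
\TV(p(x),q(x))\le\W^2(f_x,\hat f_x),\qquad \C(\nabla q(x))\le L^2\,\W^2(f_x,\hat f_x).
\label{pointwise}
\end{equation}
Consequently,
\begin{equation}
A_L\ge\tfrac12K_L(p)\quad\text{for all }L>0,\qquad\liminf_{L\to\infty}L^2A_L\ge\Gamma(p).
\label{lowerbounds}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appA}. It adapts the Modica--Mortola argument for phase transitions \cite{Mod} through a randomized rounding rule matched to Eq.~\eqref{cost}.

Theorem~\ref{lower} also bounds the weights of a network. Consider a feedforward SNN with a $1$-Lipschitz activation and independent weight matrices $W_i$. Its label outputs form an $L$-Lipschitz model with $L^2=4\prod_i\E\|W_i\|_{\rm op}^2$. If $0<\Gamma(p)<\infty$, then reaching a squared error $\epsilon\to0$ requires
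\[
\prod_i\E\|W_i\|_{\rm op}^2\ge\frac{\Gamma(p)-o(1)}{4\epsilon}.
\]

\subsection{The order of the error for every categorical target}
\begin{theorem}
\label{order}
Under Assumption~\ref{ass} with $d_1=0$, for every $p$ and every $L>0$,
\begin{equation}
\tfrac12K_L(p)\le A_L\le A_L^{\rm SNN}\le C\,K_L(p).
\end{equation}
In particular, $A_L=O(L^{-2})$ if and only if $p\in H^1(D)$. Also, $A_L=o(L^{-2})$ if and only if $p$ is constant almost everywhere.
\end{theorem}

We prove Theorem~\ref{order} in Appendix~\ref{appB}. Its last statement shows that no amount of smoothness of a nonconstant target gives a rate faster than $L^{-2}$.

\subsection{The exact asymptotic constant}
\begin{theorem}
\label{sharp}
Under Assumption~\ref{ass}, suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $d_1=0$ and $p_a(x)\ge\kappa>0$ for all $a\in S$ and $x\in D$.
\item[(b)] $f_x=\sum_{a\in S}\varrho_a(x,\cdot)\mu\otimes\delta_a$, where $\mu$ is the uniform law on a compact convex set $B\subset\R^{d_1}$ with nonempty interior. Each $\varrho_a$ is positive, and $\varrho_a$ and $\nabla_x\varrho_a$ are continuous on $\overline D\times B$.
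\end{enumerate}
Then
\begin{equation}
\lim_{L\to\infty}L^2A_L=\Gamma(p)\in[0,\infty].
\label{limit}
\end{equation}
In case (a), if $n=1$ or $k=1$, then $L^2A_L^{\rm SNN}$ has the same limit.
\end{theorem}

The proof is in Appendix~\ref{appC}. Our constructions are Lipschitz and accurate in $W_*$ too. Hence Theorems~\ref{lower}--\ref{sharp} remain true when $W_*$ replaces $\W$ in both the constraint and the error, and the truncation in Eq.~\eqref{cost} does not change the limit. For the ordinary $W_2$ distance in case (a), with $0<\Gamma(p)<\infty$, the least squared error of an $\ell$-Lipschitz field is asymptotic to $\Gamma(p)/(16\ell^2)$.

To interpret the constant, let
\[
\|G\|=\max\{|G^\top\phi|:\ |d_e\phi|\le1\text{ for all }e\in E\}.
\]
By Kantorovich duality, $\|\nabla p(x)\|$ is the largest directional speed of $p$ at $x$ in the $W_1$ distance associated with the $\ell^1$ metric on the integer codes.

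\begin{theorem}
\label{constant}
For every $G$ as in Definition~\ref{energy},
\begin{equation}
\|G\|^2\le\C(G)\le\min\{n,\,4\log(2|E|)\}\,\|G\|^2.
\end{equation}
If $k=1$, then $\C(G)\le\frac\pi2\|G\|^2$. No smaller constant holds for all $n$ and all numbers of classes.
\end{theorem}

We prove this in Appendix~\ref{appD}. The identity for $n=1$ is a discrete form of the correspondence between optimal conductors and $W_1$ due to Bouchitt\'e and Buttazzo \cite{BB}. The factor $\pi/2$ comes from the little Grothendieck inequality. It arises because one distribution of mass in the gaps must serve all input directions at once.

\section{Examples}
\label{examples}
We begin with the first classification problem of \cite{XS}.

\begin{example}
In \cite[Example 3.1]{XS}, $x$ is uniform on an interval, and a label in $\{0,\dots,5\}$ is obtained by binning $4x$ plus Gaussian noise. The label probabilities are smooth, positive and nonconstant. The target therefore violates the Lipschitz hypothesis of \cite[Theorem 2.2]{XS} for every $L$. With $F_i(x)=P(y_x\le i)$, Theorems~\ref{sharp} and~\ref{constant} give
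\[
A_L^{\rm SNN}\sim\frac1{L^2}\int_D\Big(\sum_{i=0}^4|F_i'(x)|\Big)^2\nu(\d x).
\]
\end{example}

Next, we examine the recoding of binary labels as a single integer.

\begin{example}
Let $n=1$, and let the target consist of $k$ independent bits, each equal to $1$ with probability $\theta(x)\in(0,1)$, where $\theta\in C^1(\overline D)$ is nonconstant. In \cite[Example 3.2]{XS}, a vector of bits is recoded as $\sum_j2^{j-1}y_j$.

The $W_1$ distance between $p(x)$ and $p(x')$ is $k|\theta(x)-\theta(x')|$ before recoding and $(2^k-1)|\theta(x)-\theta(x')|$ afterwards. In both cases, the monotone coupling of the bits gives the upper bound, and the mean of the coordinate sum gives the lower bound. Thus
\[
A_L\sim\frac{k^2}{L^2}\int_D\theta'^2\,\d\nu\quad\text{before},\qquad
A_L\sim\frac{(2^k-1)^2}{L^2}\int_D\theta'^2\,\d\nu\quad\text{after}.
\]
For a small prescribed error, recoding multiplies the required $L$ by $(2^k-1)/k$. This is consistent with the gains reported in \cite{XS}, where $L$ is not constrained.
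\end{example}

Theorem~\ref{order} also gives exact orders for irregular targets. In the next example, $S=\{0,1\}$, so $\C(\nabla q)=|\nabla q_1|^2$, and we take $L\ge1$.

\begin{example}
Suppose the label is $\mathbf 1\{x_1>0\}$ and the hyperplane $x_1=0$ meets $D$. Then $A_L\asymp L^{-1}$. A linear ramp of width $1/L$ gives the upper bound on $K_L$. For the lower bound, consider parallel segments of fixed length centered on the hyperplane. On almost every one, either $q_1$ differs from $p_1$ by at least $1/3$ on a whole half, or it crosses $[1/3,2/3]$ over some length $t$. The latter costs at least $t/3+1/(9L^2t)\ge1/(3L)$.

Now let $D=(0,2\pi)$, $0<s<1$ and $p_1=\frac12+b\sum_{j\ge0}2^{-js}\cos(2^jx)$, with $b>0$ small. Then $A_L\asymp L^{-2s/(2-s)}$. Indeed, choose $2^J\asymp L^{2/(2-s)}$. The $J$th partial sum gives $K_L\lesssim2^{-Js}$. Conversely, testing against $\cos(2^Jx)$ gives
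\[
\pi b\,2^{-Js}\le\|p_1-q_1\|_{L^1}+\sqrt\pi\,2^{-J}\|q_1'\|_{L^2}.
\]
Hence $2^{-Js}\lesssim K_L+2^{-Js/2}\sqrt{K_L}$, which is the matching lower bound.
\end{example}

The last example shows that positivity cannot be dropped from Theorem~\ref{sharp}.

\begin{example}
Take $n=1$, $S=\{0,1,2\}$ and $p_1\equiv0$, with $p_2$ smooth and nonconstant. Then $\Gamma(p)=4\int p_2'^2\,\d\nu$. Let $\Phi(0)=0$, and let $\Phi'$ equal $\min\{2z,1,2(2-z)\}$ on $[0,2]$ and zero elsewhere. Thus $\Phi(2)=3/2$.

For $a\in\{0,2\}$, we have $\Phi'(z)^2\le c(a,z)$ and $|\Phi(z)-\Phi(a)|\le Cc(a,z)$. By Eq.~\eqref{taylor} below, the function $Q(x)=\int\Phi\,\d\hat f_x$ therefore satisfies
\[
Q'^2\le\tfrac14L^2\W^2(f_x,\hat f_x),\qquad|Q-\tfrac32p_2|\le C\W^2(f_x,\hat f_x).
\]
Lower semicontinuity, as in Appendix~\ref{appA}, gives $\liminf L^2A_L\ge9\int p_2'^2\,\d\nu>\Gamma(p)$.
\end{example}

\section{Summary and Conclusion}
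\label{conclusion}
Under Assumption~\ref{ass}, we determined the order of the least error of $L$-Lipschitz models for every categorical random field. We found the exact constant for positive categorical fields and for regular mixed fields. The constant depends on the $\ell^1$ geometry of the integer codes, although the generalized distance treats all distinct values of a categorical component alike.

Several questions remain. When $n\ge2$ and $k\ge2$, we have not shown that SNNs attain the constant $\Gamma(p)$. Wasserstein-valued maps of several variables need not lift to equally regular random maps \cite{Lav}, so a different constant is possible. We have also not found the exact constant when some labels have probability zero, or the largest value of $\C(G)/\|G\|^2$ for $k\ge2$.

\appendix
\section{Proof of Theorem~\ref{lower}}
\label{appA}
Deleting the continuous components increases neither the error nor the Lipschitz constant. We may therefore assume $d_1=0$.

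Let $w(s)=2\min(s,1-s)$ and $H(s)=2\int_0^sw$ for $s\in[0,1]$, so that $H(1)=1$. For $z\in\R^k$, define a random label $\mathsf r(z)\in S$ with independent coordinates as follows. First clip $z_j$ to $[0,s_j-1]$. If the result is $i+s$, with $i\in\{0,\dots,s_j-2\}$ and $s\in[0,1]$, set $\mathsf r_j(z)=i+1$ with probability $H(s)$ and $\mathsf r_j(z)=i$ otherwise. Write $w_j(z)=w(s)$, and define
\[
q_a(x)=\int P(\mathsf r(z)=a)\,\hat f_x(\d z).
\]

For $a\in S$, the probability that $\mathsf r_j(z)\ne a_j$ is at most $2(z_j-a_j)^2$ if $|z_j-a_j|\le1/2$, and at most $1$ otherwise. Hence $P(\mathsf r(z)\ne a)\le c(a,z)$. Integrating against an optimal coupling proves the first inequality in Eq.~\eqref{pointwise}.

For $\phi\in\R^S$, let $\Phi(z)=\E\,\phi_{\mathsf r(z)}$. This function is bounded. Its gradient is bounded and Lipschitz, because $H'$ vanishes at $0$ and $1$. Let $e_j(z)$ be the random edge from $i$ to $i+1$ in direction $j$ whose other coordinates are those of $\mathsf r(z)$. Then $\partial_j\Phi=2w_j\,\E\,d_{e_j}\phi$. Jensen's inequality gives
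\begin{equation}
\tfrac14|\nabla\Phi(z)|^2\le\sum_e\omega_e(z)(d_e\phi)^2,\qquad
\omega_e(z)=\sum_jw_j(z)^2P(e_j(z)=e).
\label{grad}
\end{equation}
Furthermore, for every $a\in S$,
\begin{equation}
\sum_e\omega_e(z)=\sum_jw_j(z)^2\le c(a,z).
\label{mass}
\end{equation}

Let $T(z,z')$ be the vector $z'-z$ with each coordinate clipped to $[-1/2,1/2]$. Then $4|T|^2=c(z,z')$, and
\[
|\Phi(z')-\Phi(z)-\nabla\Phi(z)\cdot T(z,z')|\le C_\Phi\,c(z,z').
\]
If no coordinate is clipped, this is Taylor's inequality. Otherwise $c\ge1$, and the left side is bounded. Integrating against an optimal coupling of $\hat f_x$ and $\hat f_{x'}$, we obtain
\begin{equation}
\Big|\int\Phi\,\d\hat f_{x'}-\int\Phi\,\d\hat f_x\Big|\le\frac L2\|\nabla\Phi\|_{L^2(\hat f_x)}|x-x'|+C_\Phi L^2|x-x'|^2.
\label{taylor}
\end{equation}
Since $\int\Phi\,\d\hat f_x=\phi\cdot q(x)$ and $D$ is bounded, $q$ is Lipschitz. At each point of differentiability, Eqs.~\eqref{grad} and \eqref{taylor} show that the weights $m_e=L^2\int\omega_e\,\d\hat f_x$ are feasible for $\nabla q(x)$. By Eq.~\eqref{mass}, their sum is at most $L^2\W^2(f_x,\hat f_x)$. This proves Eq.~\eqref{pointwise}, and integration gives $K_L\le2A_L$.

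Finally, suppose that $L^2A_L\to b<\infty$ along a sequence $L\to\infty$. Choose models with error at most $A_L+L^{-3}$. The associated maps $q^L$ converge to $p$ in $L^1$ and satisfy $\Gamma(q^L)\le b+o(1)$. By Eq.~\eqref{coercive}, they are bounded in $H^1$, so they converge weakly to $p$ in $H^1$. The functional $\Gamma$ is convex and continuous on $H^1$, hence weakly lower semicontinuous. Thus $\Gamma(p)\le b$. \qed

\section{Proof of Theorem~\ref{order}}
\label{appB}
We use the following standard inequality on bounded convex domains \cite{Haj}. For $F\in H^1(D)$, let $h$ be a suitable constant $C$ times the Hardy--Littlewood maximal function of $|\nabla F|\mathbf 1_D$. Then
\begin{equation}
|F(y)-F(y')|\le|y-y'|\,(h(y)+h(y'))
\label{haj}
\end{equation}
for $y,y'$ outside a null set. Also, $\|h\|_{L^r}\le C\|\nabla F\|_{L^r}$ for $r=2$ and $r=\infty$.

The first lemma encloses $F$ in a band whose width controls the slope of its boundaries. It uses the quadratic envelopes of Lasry and Lions \cite{LL}.

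\begin{lemma}
\label{band}
Let $F\in H^1(D)$ and $\ell>0$, and put $\tau=h^2/\ell^2$. There are Lipschitz functions $F^-\le F^+$ on $D$ such that, almost everywhere,
\begin{equation}
F-\tau\le F^-\le F^+\le F+\tau,\qquad|\nabla F^\pm|^2\le32\ell^2(F^+-F^-).
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ range over the points where Eq.~\eqref{haj} holds and $h$ is finite. Define
\[
F^+(x)=\inf_y\{F(y)+\tau(y)+4\ell^2|x-y|^2\},\qquad
F^-(x)=\sup_y\{F(y)-\tau(y)-4\ell^2|x-y|^2\}.
\]
Eq.~\eqref{haj} implies $|F(y)-F(y')|\le\ell^2|y-y'|^2+\tau(y)+\tau(y')$. Therefore the expression in the infimum at $y$ exceeds the expression in the supremum at $y'$ by at least
\begin{equation}
2\ell^2(|x-y|^2+|x-y'|^2).
\label{gap}
\end{equation}
So $F^\pm$ are finite and $F^-\le F^+$. They are Lipschitz because $D$ is bounded. Choosing $y=x$ gives the comparisons with $F\pm\tau$.

Let $F^+$ be differentiable at $x$, and let $y$ be a limit point of a minimizing sequence. For every $x'$,
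\[
F^+(x')\le F^+(x)+4\ell^2(|x'-y|^2-|x-y|^2),
\]
so $\nabla F^+(x)=8\ell^2(x-y)$. Applying Eq.~\eqref{gap} along minimizing and maximizing sequences gives $2\ell^2|x-y|^2\le F^+(x)-F^-(x)$. This proves the bound for $F^+$. The argument for $F^-$ is symmetric.
\end{proof}

The second lemma converts a random map into a network.

\begin{lemma}
\label{network}
Let $Y$ be an $\ell$-Lipschitz map from $D$ to $L^2(\Omega;\R^k)$, where $\Omega$ is a standard probability space, and let $\zeta>0$. There is a ReLU SNN whose output is $(\ell+\zeta)$-Lipschitz in mean square and whose law at every $x$ is within $\zeta$ of the law of $Y(x)$ in $W_2$.
\end{lemma}
\begin{proof}
We may take $\Omega=\R$ with a standard Gaussian variable $\xi$. Extend $Y$ to $\R^n$ by Kirszbraun's theorem and mollify in $x$. Then project onto finitely many elements of an orthonormal basis of $L^2(\Omega;\R^k)$ consisting of smooth compactly supported functions. These operations preserve the Lipschitz bound, and their error can be made arbitrarily small uniformly on $D$. The result is a smooth function of $(x,\xi)$ that vanishes for $|\xi|\ge b$, for some $b$.

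Interpolate this function on a fine regular triangulation of a box containing $D\times[-b,b]$, with faces at $\xi=\pm b$. Extend it by zero for $|\xi|>b$. The interpolation error has arbitrarily small supremum and Lipschitz constant.

The interpolant is a continuous piecewise affine function of $x$ and $\max(\xi+b,0)$, with finitely many pieces. Every such function is computed by a ReLU network \cite[Theorem 2.1]{ABMM}. To supply its arguments, pass $x$ through two layers using its positive and negative parts. Put a neuron with constant output $1$ in the first layer. Connect it to a neuron in the second layer with weight $\xi$ and bias $b$. All other weights have variance zero.
\end{proof}

We now prove the upper bound. Fix $q$ as in the definition of $K_L$. List the labels as $a^1,\dots,a^{|S|}$, and put $F_i=\sum_{j\le i}q_{a^j}$. Apply Lemma~\ref{band} to each $F_i$. For $\zeta>0$ and $u\in(0,1)$, let $Q_i(x,u)$ be the result of clipping
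\[
\frac{u-F_i^-(x)}{F_i^+(x)-F_i^-(x)+\zeta}
\]
to $[0,1]$. This is a Lipschitz function. Where $0<Q_i<1$, we have
\[
\nabla_xQ_i=-\frac{(1-Q_i)\nabla F_i^-+Q_i\nabla F_i^+}{F_i^+-F_i^-+\zeta},
\]
and elsewhere the gradient vanishes almost everywhere. For fixed $x$, the set where $0<Q_i<1$ has length at most $F_i^+-F_i^-+\zeta$. Thus $\int|\nabla_xQ_i|^2\,\d u\le32\ell^2$ for almost every $x$. Since $D$ is convex, $x\mapsto Q_i(x,\cdot)$ is $\sqrt{32}\,\ell$-Lipschitz into $L^2(0,1)$.

With $u$ uniform on $(0,1)$, define
\[
Y(x)=a^1+\sum_{i<|S|}(a^{i+1}-a^i)\,Q_i(x,u).
\]
Choose $\ell=L/C$, with $C$ large enough that $Y$ is $L/4$-Lipschitz in mean square. If each $Q_i$ is replaced by $\mathbf 1\{u>F_i(x)\}$, the resulting variable has law $q(x)$. This replacement changes $Q_i$ on a set of $u$ of length at most $2\tau_i(x)+\zeta$. Since $c\le k$, the law $g_x$ of $Y(x)$ satisfies
\[
\W^2(f_x,g_x)\le k\Big(\TV(p(x),q(x))+\sum_i(2\tau_i(x)+\zeta)\Big).
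\]
By Eq.~\eqref{coercive}, $\int\tau_i\,\d\nu\le C\,\Gamma(q)/L^2$. Apply Lemma~\ref{network}, let $\zeta\to0$, and take the infimum over $q$. This gives $A_L^{\rm SNN}\le CK_L(p)$. As $Y$ is uniformly bounded, the same argument works for $W_*$, with another constant in place of $k$.

The lower bound is Theorem~\ref{lower}. The last two assertions follow from Eq.~\eqref{lowerbounds} and $K_L(p)\le\Gamma(p)/L^2$. \qed

\section{Proof of Theorem~\ref{sharp}}
\label{appC}
By Theorem~\ref{lower}, it suffices to prove an upper bound when $\Gamma(p)<\infty$.

We use a dynamical criterion for $W_2$. Let $(g_t)_{0\le t\le1}$ be probability measures on a fixed compact set. Suppose that the curve is Lipschitz and almost everywhere differentiable in total variation, and that for almost every $t$,
\begin{equation}
\Big|\int\Phi\,\d\dot g_t\Big|\le b\,\|\nabla\Phi\|_{L^2(g_t)}\quad\text{for all smooth }\Phi.
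\label{criterion}
\end{equation}
Then $W_2(g_0,g_1)\le b$. Indeed, the Riesz representation theorem in $L^2(g_t\,\d t)$ gives a velocity field of norm at most $b$ that solves the continuity equation, and \cite[Theorem 8.3.1]{AGS} applies. A linear change of coordinates gives the corresponding statement for $W_*$.

\medskip\noindent\textbf{Step 1: placing mass on the edges.}
Fix $\eta\in(0,1)$. With $w$ as in Appendix~\ref{appA}, let $\sigma=2/(w+\eta)$ and $Z=\int_0^1\sigma$. Then
\begin{equation}
\int_0^1\sigma w^2\le1,\qquad\int_0^1\frac1\sigma=\frac{1+2\eta}4.
\label{profile}
\end{equation}
For an edge $e=ab$, let $\sigma_e$ be the measure with density $\sigma$ on the segment from $a$ to $b$. Put $\beta_e=\sigma_e-\frac Z2(\delta_a+\delta_b)$.

\begin{lemma}
\label{edges}
Let $q:D\to\R^S$ and $M:D\to(0,\infty)^E$ be Lipschitz, with $\sum_aq_a=1$ and $q_a\ge Z\sum_eM_e$ for all $a$. Suppose that almost everywhere, for all $\phi\in\R^S$ and $e\in E$,
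\begin{equation}
|\nabla(\phi\cdot q)|^2\le\Lambda^2\sum_{e'}M_{e'}(d_{e'}\phi)^2,\qquad|\nabla M_e|^2\le\Lambda_1^2M_e.
\label{hyp}
\end{equation}
Then $g_x=\sum_aq_a(x)\delta_a+\sum_eM_e(x)\beta_e$ is a probability measure, and $W_*^2(q(x),g_x)\le\sum_eM_e(x)$. The field $g$ is Lipschitz in $W_*$ with constant
\[
\Lambda'=\sqrt{1+2\eta}\,\big(\Lambda+Z\sqrt{|E|}\,\Lambda_1\big).
\]
\end{lemma}
\begin{proof}
The lower bound on $q$ ensures positivity, and each $\beta_e$ has total mass zero. Sending each half of each edge to its nearer endpoint transports $g_x$ to $q(x)$. By Eq.~\eqref{profile}, the cost is at most $\sum_eM_e$.

For a smooth $\Phi$, let $o_e$ be its oscillation on the segment $e$. The Cauchy--Schwarz inequality and Eq.~\eqref{profile} give $o_e^2\le\frac{1+2\eta}4\int|\nabla\Phi|^2\,\d\sigma_e$. Also, $|d_e\Phi|\le o_e$ and $|\int\Phi\,\d\beta_e|\le Zo_e$. For a unit vector $v$, Eq.~\eqref{hyp} therefore yields
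\begin{equation}
\Big|\partial_v\!\int\Phi\,\d g_x\Big|
\le\Lambda\Big(\sum_eM_eo_e^2\Big)^{1/2}+Z\Lambda_1\sum_e\sqrt{M_e}\,o_e
\le\frac{\Lambda'}2\Big(\sum_eM_e\!\int|\nabla\Phi|^2\,\d\sigma_e\Big)^{1/2}.
\label{edgebound}
\end{equation}
The right side is at most $\frac{\Lambda'}2\|\nabla\Phi\|_{L^2(g_x)}$. Apply Eq.~\eqref{criterion} on almost every segment in $D$, extend to all segments by continuity, and recall that $W_*=2W_2$.
\end{proof}

\medskip\noindent\textbf{Step 2: choosing smooth weights.}
Let $\tilde p\in C^1(\overline D)$ take values in the probability vectors. We claim that there are smooth positive weights $m(x)$ on $\overline D$ that are feasible for $\nabla\tilde p(x)$ and satisfy
\begin{equation}
\sum_em_e(x)\le\C(\nabla\tilde p(x))+\eta.
\label{weights}
\end{equation}
At a point $x_0$, add $\eta/(2|E|)$ to each optimal weight. Since the grid is connected, the constraint in Eq.~\eqref{sdp} becomes strict on the orthogonal complement of the constants. Feasibility and Eq.~\eqref{weights} then persist near $x_0$. Both are linear conditions on $m$, so a finite smooth partition of unity proves the claim.

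\medskip\noindent\textbf{Step 3: case (b).}
Here $p\in C^1(\overline D)$. Take $m$ from Step 2 with $\tilde p=p$. For large $R$, Lemma~\ref{edges} applies with $q=p$, $M=m/R^2$, $\Lambda=R$ and $\Lambda_1=O(1/R)$. With the resulting $g_x$, define
\[
\hat f_x=\mu\otimes g_x+\sum_a\big(\varrho_a(x,\cdot)-p_a(x)\big)\mu\otimes\delta_a.
\]
On $B\times\{a\}$, this measure has density $\varrho_a-O(R^{-2})$ with respect to $\mu$, which is bounded below for large $R$. Hence $\hat f_x$ is a probability measure. The transport in Lemma~\ref{edges}, with the continuous components held fixed, sends $\hat f_x$ to $f_x$. The integrated error is thus at most $(\Gamma(p)+\eta)/R^2$.

Now differentiate $\int\Phi\,\d\hat f_x$ in a unit direction $v$. For the first term of $\hat f_x$, apply Eq.~\eqref{edgebound} to $\int\Phi(y,\cdot)\,\mu(\d y)$. On the open edges, $\hat f_x$ equals $\mu\otimes g_x$. By Jensen's inequality, this term contributes at most $\Lambda'/2$ times the $L^2(\hat f_x)$ norm of the gradient of $\Phi$ in the label coordinates.

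For the second term, $\partial_v(\varrho_a-p_a)$ is bounded and has $\mu$-mean zero. The Poincar\'e inequality on $B$ and the lower bound on the density show that this term contributes at most a constant times the $L^2(\hat f_x)$ norm of the gradient in the continuous coordinates. The constant does not depend on $R$.

By Eq.~\eqref{criterion}, $\hat f$ is Lipschitz in $W_*$ with constant $\sqrt{1+2\eta}\,R+O(1)$. Therefore
\[
\limsup_{L\to\infty}L^2A_L\le(1+2\eta)(\Gamma(p)+\eta).
\]
Letting $\eta\to0$ proves case (b).

\medskip\noindent\textbf{Step 4: case (a).}
Here $p$ is only in $H^1$. Replacing it by a smooth approximation would cause an error that does not decay with $L$, so we correct that approximation using Lemma~\ref{band}.

Let $P_\kappa$ be the convex set of probability vectors with all entries at least $\kappa$. Fix a small $\varepsilon>0$. By dilation and mollification, choose a smooth map $\tilde p:\overline D\to P_\kappa$ with $\|p-\tilde p\|_{H^1}\le\varepsilon^2$. Take $m$ from Step 2. Put $\ell=\varepsilon R$ and $t=\varepsilon^2R$. Below, $o(\cdot)$ refers to $R\to\infty$ with $\eta$ and $\varepsilon$ fixed.

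Let $h\in L^2$ satisfy Eq.~\eqref{haj} for the vector $p$. Outside a null set, $p$ is $2t$-Lipschitz on $\{h\le t\}$. Extend this restriction by Kirszbraun's theorem and project onto $P_\kappa$. The resulting $2t$-Lipschitz map $p^t$ satisfies
\[
\nu\{p^t\ne p\}\le\nu\{h>t\}=o(R^{-2}),\qquad
\|\nabla(p^t-p)\|_{L^2}^2\le C\int_{\{h>t\}}(|\nabla p|^2+t^2)=o(1).
\]
Set $r=p^t-\tilde p$. Then $\|\nabla r\|_{L^2}\le\varepsilon^2+o(1)$, and $\|\nabla r\|_{L^\infty}\le C\varepsilon^2R$ for large $R$.

Fix a label $a_0$, and apply Lemma~\ref{band} to $r_a$ for each $a\ne a_0$. Define
\[
\tau=\sum_{a\ne a_0}\tau_a,\qquad\gamma=\sum_{a\ne a_0}(r_a^+-r_a^-),\qquad
\tilde r_a=r_a^-\ \ (a\ne a_0),\qquad\tilde r_{a_0}=-\sum_{a\ne a_0}r_a^-.
\]
For large $R$, the lemma gives
\begin{equation}
|\tilde r-r|+\gamma\le C\tau\le C\varepsilon^2,\qquad
\int\tau\,\d\nu\le\frac{C\varepsilon^2}{R^2},\qquad
|\nabla\tilde r|+|\nabla\gamma|\le C\varepsilon R\sqrt\gamma.
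\label{correction}
\end{equation}

Take $q=\tilde p+\tilde r$ and $M_e=m_e/R^2+\gamma$. Then $q_a\ge\kappa-C\varepsilon^2$ and $M_e\le C\varepsilon^2+o(1)$. The positivity hypothesis of Lemma~\ref{edges} thus holds once $\varepsilon$ is small in terms of $\eta$ and $\kappa$. Feasibility of $m$, Eq.~\eqref{correction} and connectedness of the grid give
\[
|\nabla(\phi\cdot q)|\le R\Big(\sum_e\frac{m_e}{R^2}(d_e\phi)^2\Big)^{1/2}+C\varepsilon R\Big(\sum_e\gamma\,(d_e\phi)^2\Big)^{1/2}.
\]
Hence Eq.~\eqref{hyp} holds with $\Lambda=(1+C\varepsilon)R$ and, for large $R$, with $\Lambda_1=C\varepsilon R$. The field $g$ of Lemma~\ref{edges} is Lipschitz with constant at most $\sqrt{1+2\eta}\,(1+C_\eta\varepsilon)R$.

Glue a maximal coupling of $p(x)$ and $q(x)$ to the transport between $q(x)$ and $g_x$. All three measures lie in the convex hull of $S$, so
\[
W_*^2(p(x),g_x)\le\sum_eM_e(x)+C\,\TV(p(x),q(x)).
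\]
Since $\TV(p,q)\le\mathbf 1\{p^t\ne p\}+C\tau$, the integrated error is at most $R^{-2}(\Gamma(\tilde p)+\eta+C\varepsilon^2+o(1))$. Consequently,
\[
\limsup_{L\to\infty}L^2A_L\le(1+2\eta)(1+C_\eta\varepsilon)^2\big(\Gamma(\tilde p)+\eta+C\varepsilon^2\big).
\]
Let $\varepsilon\to0$, using continuity of $\Gamma$ on $H^1$, and then let $\eta\to0$. This proves Eq.~\eqref{limit}.

\medskip\noindent\textbf{Step 5: networks.}
The field in Step 4 is Lipschitz in the ordinary $W_2$ distance. If $k=1$, its quantile functions form a random map with the same Lipschitz constant in mean square. If $n=1$, such a map exists by the superposition theorem \cite{Lis}. That theorem represents a $W_2$-Lipschitz curve as the marginals of a random absolutely continuous path whose mean squared speed equals the squared metric speed almost everywhere. In either case, Lemma~\ref{network} gives an SNN with an arbitrarily small increase in the error and the Lipschitz constant. \qed

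\section{Proof of Theorem~\ref{constant}}
\label{appD}
Testing feasible weights against any $\phi$ with $|d_e\phi|\le1$ gives $\|G\|^2\le\C(G)$.

For $n=1$, linear programming duality gives a flow $J\in\R^E$ with $G^\top\phi=\sum_eJ_e\,d_e\phi$ and $\sum_e|J_e|=\|G\|$. By the Cauchy--Schwarz inequality, $m_e=\|G\|\,|J_e|$ is feasible. Hence $\C(G)=\|G\|^2$. For general $n$, adding the weights obtained for the individual columns gives $\C(G)\le n\|G\|^2$.

The program \eqref{sdp} is strictly feasible on the orthogonal complement of the constants. Semidefinite duality therefore gives
\[
\C(G)=\sup\big\{\E|G^\top\phi|^2:\ \phi\text{ is a centered Gaussian vector},\ \E(d_e\phi)^2\le1\text{ for all }e\big\}.
\]
For such a vector, $|G^\top\phi|^2\le\|G\|^2\max_e(d_e\phi)^2$ and $\E\exp((d_e\phi)^2/4)\le\sqrt2$. Jensen's inequality gives $\E\max_e(d_e\phi)^2\le4\log(\sqrt2\,|E|)$, which proves the logarithmic bound.

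Finally, let $k=1$, and let $G_a$ denote the rows of $G$. Put $J_i=\sum_{a>i}G_a$ and $N_{ij}=J_i\cdot J_j$. Then $G^\top\phi=\sum_iJ_i(\phi_{i+1}-\phi_i)$, and the differences of $\phi$ are arbitrary. Thus
\[
\|G\|^2=\max_{\epsilon_i=\pm1}\epsilon^\top N\epsilon,\qquad
\C(G)=\min\Big\{\sum_im_i:\ \mathrm{diag}(m)\succeq N\Big\}=\max_{X\succeq0,\ X_{ii}=1}\mathrm{tr}(NX).
\]
The little Grothendieck inequality states that, for positive semidefinite $N$, the last maximum is at most $\pi/2$ times the first. The constant is optimal over all matrix sizes \cite{Nes,AN}. Every positive semidefinite $N$ arises from some $G$, and a small multiple of $G$ is the gradient of a positive affine target on $D$. This completes the proof. \qed

\end{document}
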